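\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Counting Proof of the Delay Formula\\ for Delayed Data Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile terminal can send more of its traffic over Wi-Fi if it pauses after leaving a hotspot. Zhou, Ye and Lee modeled such a terminal as a three-state \emph{M/MMSP/1} queue, derived its mean delay and offloading efficiency, and concluded that mobility lowers the delay cost of pausing. We give a short proof of their formulas for every stable load. The proof counts the entries to and exits from each service state while one file is in the system. It needs no embedded chain, matrix powers or quadratic drift computation. When Wi-Fi alone can carry the load, we also recover their long-deadline delay, which decreases with mobility, and we bound the delay at every deadline in terms of the efficiency.
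\end{abstract}

\section{Introduction}
Wi-Fi bandwidth is cheap, but a moving user meets it only from time to time. In delayed offloading, the terminal holds its traffic for a while in the hope of reaching another hotspot, and so trades delay for a larger share of Wi-Fi traffic \cite{howmuch,mehmeti}.

In \cite{source}, Zhou, Ye and Lee analyzed this tradeoff for a terminal that uses one network at a time. Their model is a queue with a three-state Markov modulated service process (MMSP). Their main result is a formula of Pollaczek--Khinchin type for the mean waiting time, from which they obtain the effect of mobility at long deadlines. The proof, given in more detail in \cite{followup}, builds on \cite{huang,three}. It embeds two kinds of epochs, reduces six recursions to a matrix recursion, and computes the powers of the matrix. It then sums these powers to solve a second recursion for the conditional waiting times.

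Other methods give the mean queue length or workload of a modulated queue. Ref.~\cite{yechiali} treats two states by generating functions. In \cite{falin,dimitrov,thorsdottir}, the mean workload is expressed through a solution of the Poisson equation of the modulating chain. The simplest derivation we know is that of Grosof, Hong and Harchol-Balter \cite{grosof}. They put such a solution into a quadratic test function, compute its drift on the infinite state space, and show that this unbounded function has zero stationary drift. Their result yields the total delay. The waiting time, service time and start service probabilities of \cite{source} would need a further argument.

In this paper, we obtain all of these quantities from one linear identity, which says that entries to a state and exits from it alternate. We apply it to the service time, the waiting time and the whole stay of one file. For every stable load, this proves the waiting time formula \eqref{W} of \cite{source}, together with its ingredients \eqref{start} and \eqref{T} and the efficiency \eqref{eta}. No recursion for the waiting time has to be solved, no second moment appears, and the empty queue needs no boundary term.

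The tools are classical. The identity is an elementary case of Dynkin's formula, and its consequence \eqref{wald} is Wald's identity for a Markov additive process \cite[Ch.~XI]{asmussen}. The vector $h$ below is, up to sign and normalization, the Poisson equation solution used in \cite{falin,grosof}. Closing the computation with Little's law is the usual mean value argument, on which \cite{source} also relies. Our contribution is the short route that these tools give to the results of \cite{source}.

Section II sets up the model. Section III proves the delay and efficiency formulas. Section IV deduces the effect of mobility when Wi-Fi alone can carry the load, and Section V sums up.

\section{Queueing Model of Delayed Offloading}
We use the model of \cite{source}. Periods with and without Wi-Fi coverage alternate, and their lengths are exponential with rates $f_F$ and $f_C$. The fraction of time with coverage is $R=f_C/(f_C+f_F)$, and the mobility is $f=Rf_F=(1-R)f_C$.

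\subsection{Offloading Rule}
Under coverage, the terminal sends over Wi-Fi (state 2). When coverage ends, it pauses (state 0) and starts an exponential deadline with mean $\tau=1/f_D$. If the deadline expires before coverage returns, it sends over the cellular network (state 1) until coverage does return.

Files arrive in a Poisson stream of rate $\lambda>0$, have exponential sizes of mean one, and are sent in order of arrival. The transmission rate in state $j$ is $\mu_j$, where $\mu_0=0$ and $\mu_1,\mu_2>0$. The periods, deadlines, arrivals and sizes are independent.

\subsection{Service Process}
The service state is a Markov chain on $\{0,1,2\}$ with generator
\begin{equation}
Q=\begin{pmatrix}-f_C-f_D&f_D&f_C\\ 0&-f_C&f_C\\ f_F&0&-f_F\end{pmatrix}.
\end{equation}
A pause has mean length $\sigma$ and leads to state 1 with probability $q$, where
\begin{equation}
\sigma=\frac{1}{f_C+f_D}=\frac{(1-R)\tau}{1-R+\tau f},\qquad q=f_D\sigma .
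\end{equation}
The stationary distribution and the mean transmission rate are
\begin{subequations}
\begin{align}
\pi&=\big((1-R)(1-q),\ (1-R)q,\ R\big),\\
\hat\mu&=\pi_1\mu_1+\pi_2\mu_2 .
\end{align}
\end{subequations}
In this notation, the constants $\theta_j$ and $\beta$ of \cite{source} are
\begin{equation}\label{beta}
\theta_j=\frac{\pi_j\mu_j}{\hat\mu},\qquad
\frac1\beta=1+\frac{f_C}{\mu_1}+\frac{qf_F}{\mu_2}.
\end{equation}

\section{Derivation of Mean Delay and Offloading Efficiency}
Throughout this section, we assume only the stability condition $\lambda<\hat\mu$. Let $p_{n,j}$ be the stationary probability of $n$ files in the system and service state $j$, and let $L$ be the mean number of files. A file starts its service when it reaches the head of the line, even if the terminal is paused. We write $W$ for its mean waiting time until then, $E[T]$ for its mean service time, and $D=W+E[T]$ for its mean delay.

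We use three standard facts.
\begin{enumerate}
\item An M/M/1 queue in a finite irreducible Markov environment is positive recurrent when the mean arrival rate is below the mean service rate. Its stationary probabilities then decay geometrically \cite[Ch.~6]{neuts}. We need only that $p_{n,j}$ exists and $L<\infty$.
\item A Poisson arrival finds $(n,j)$ with probability $p_{n,j}$ \cite{wolff}.
\item Little's law holds: $L=\lambda D$ \cite{little}.
\end{enumerate}

\subsection{Counting Transitions}
A \emph{run} is the interval needed to finish a number of files that are present at its start. This number may be zero, and it may be random and depend on the initial state. Let $m<\infty$ be its mean. Let the row vectors $\alpha$ and $\omega$ be the distributions of the service state at the start and at the end of the run. Let $y_j$ be the mean time that the run spends in state $j$, and put $y=(y_0,y_1,y_2)$.

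Fix the number of files and the initial state for the moment. The pair (files left, service state) is then a finite absorbing Markov chain. In such a chain, the mean number of uses of a transition is its rate times the mean time spent at its origin. Thus the run has on average $y_iQ_{ij}$ jumps from $i$ to $j\ne i$, and
\begin{equation}\label{count}
\mu_jy_j=\text{mean number of files finished in state }j.
\end{equation}
On every path, the entries to $j$ minus the exits from $j$ equal $\mathbf 1\{\text{end in }j\}-\mathbf 1\{\text{start in }j\}$. Taking means gives
\begin{equation}\label{balance}
\omega-\alpha=yQ .
\end{equation}

To extract the length of the run, take the column vector
\begin{equation}\label{h}
h=\frac1{\hat\mu}\Big(\frac{\mu_2-\hat\mu}{f_F},\ \frac{\hat\mu-\mu_1}{f_C},\ 0\Big)^{\!\top}.
\end{equation}
It satisfies $(Qh)_j=\mu_j/\hat\mu-1$. This is immediate for $j=1,2$. It follows for $j=0$ because both sides have mean zero under $\pi$, and $\pi_0>0$. Multiplying \eqref{balance} by $h$ and using $\sum_j\mu_jy_j=m$, we find that the mean length of the run is
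\begin{equation}\label{wald}
y_0+y_1+y_2=\frac{m}{\hat\mu}+(\alpha-\omega)h .
\end{equation}
Equations \eqref{count}, \eqref{balance} and \eqref{wald} are linear, and \eqref{wald} bounds each $y_j$ by $m/\hat\mu$ plus a constant. We may therefore average over the number of files and the initial state, so they hold for every run.

\subsection{Start Service Probability}
Let $v=(q,1,0)^\top$. Its entry $v_j$ is the probability that, from state $j$, the cellular network is the first to be used. We have $Qv=(0,-f_C,qf_F)^\top$.

Consider a run of one file that starts in state $j$, and let $k_j$ be the probability that it ends in state 1. No file ends in state 0, so $\omega=(0,k_j,1-k_j)$. By \eqref{count}, $y_1=k_j/\mu_1$ and $y_2=(1-k_j)/\mu_2$. Multiplying \eqref{balance} by $v$ gives
\[
k_j-v_j=-\frac{f_C}{\mu_1}k_j+\frac{qf_F}{\mu_2}(1-k_j).
\]
The right side is affine in $k_j$ with slope $1-1/\beta$. It vanishes at $\theta_1$, where it equals $\pi Qv/\hat\mu$. Hence
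\begin{equation}\label{k}
k_j-\theta_1=\beta\,(v_j-\theta_1).
\end{equation}

Since $k_j=\omega v$, each finished file multiplies the mean of $v-\theta_1$ by $\beta$. For an arrival that finds $(n,j)$, this mean is therefore $\beta^n(v_j-\theta_1)$ when its service starts. Moreover, its service starts in state 0 exactly when $(n,j)=(0,0)$. Put $G_j(z)=\sum_np_{n,j}z^n$. Averaging over $(n,j)$, the probabilities $\hat\pi_j$ of starting service in state $j$ are
\begin{subequations}\label{start}
\begin{align}
\hat\pi_0&=p_{0,0},\\
\hat\pi_1&=\theta_1+\sum_{j=0}^2(v_j-\theta_1)G_j(\beta)-q\,p_{0,0},\\
\hat\pi_2&=1-\hat\pi_0-\hat\pi_1 .
\end{align}
\end{subequations}

\subsection{Mean Service Time}
Let $T_j$ be the length of the same one-file run, so that $E[T]=\sum_j\hat\pi_jE[T_j]$. By \eqref{wald},
\[
E[T_j]=1/\hat\mu+h_j-k_jh_1 .
\]
The equation $(Qh)_0=-1$ reads $h_0=\sigma+qh_1$, and so $v_jh_1=h_j-\sigma\mathbf 1\{j=0\}$ for all $j$. Inserting \eqref{k}, we get
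\begin{equation}\label{T}
E[T_j]=\kappa+(1-\beta)h_j+\beta\sigma\mathbf 1\{j=0\},
\end{equation}
where $\kappa=1/\hat\mu-(1-\beta)\theta_1h_1$ does not depend on $j$.

\subsection{Mean Waiting Time}
The wait of an arriving file is the run of the files that it finds. For this run, $m=L$, $\alpha=\pi$ and $\omega=\hat\pi$. By \eqref{wald} and Little's law,
\[
W=\frac{\lambda}{\hat\mu}\big(W+E[T]\big)+(\pi-\hat\pi)h .
\]
Now express $h_j$ through \eqref{T}. The constant $\kappa$ drops out because the entries of $\pi-\hat\pi$ sum to zero. We arrive at the main formula of \cite{source}: for every $\lambda<\hat\mu$,
\begin{equation}\label{W}
\begin{split}
W=\frac{1}{1-\lambda/\hat\mu}\bigg[&\frac{\lambda}{\hat\mu}E[T]+\frac1{1-\beta}\sum_{j=0}^2E[T_j](\pi_j-\hat\pi_j)\\
&-\frac{\beta}{1-\beta}\,\frac{(1-R)\tau}{1-R+\tau f}\,(\pi_0-\hat\pi_0)\bigg].
\end{split}
\end{equation}

\subsection{Offloading Efficiency and Mean Delay}
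The offloading efficiency $\eta$ is the long-run fraction of data sent over Wi-Fi. The terminal is busy in state $j$ for a fraction $\pi_j-p_{0,j}$ of the time. During that time it sends data at rate $\mu_j$, and it also finishes files at rate $\mu_j$. Both total rates equal $\lambda$. Hence
\begin{equation}\label{eta}
\eta=\frac{\mu_2}{\lambda}(\pi_2-p_{0,2}),\qquad
1-\eta=\frac{\mu_1}{\lambda}(\pi_1-p_{0,1}),
\end{equation}
and $\eta$ is also the probability that a file ends in state 2.

The whole stay of a file is thus a run with $m=\lambda D+1$, $\alpha=\pi$ and $\omega=(0,1-\eta,\eta)$. Equations \eqref{h} and \eqref{wald} give
\begin{equation}\label{D}
\begin{split}
D=\frac1{\hat\mu-\lambda}\bigg[1&+\frac{R}{f}\,\pi_0(\mu_2-\hat\mu)\\
&+\frac{1-R}{f}\,(\pi_1+\eta-1)(\hat\mu-\mu_1)\bigg].
\end{split}
\end{equation}
This form of the delay uses nothing from Sections III-B to III-D. It can also be obtained by specializing the general formula of \cite{grosof}.

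\subsection{Comparison with the Printed Formulas}
Equations \eqref{start}, \eqref{T}, \eqref{W} and \eqref{eta} are (10), (12), (15) and (17) of \cite{source}. As there, $p_{0,j}$ and $G_j(\beta)$ are left as quantities of the stationary distribution. Two misprints are corrected. The sum in (15) of \cite{source} shows $E[T]$ in place of $E[T_j]$; the correct form appears in \cite[(23)]{followup}. In (10c), the coefficient of $p_{0,0}$ must be $-(1-q)$ for the three probabilities to sum to one.

The service times are printed in \cite{source} in expanded form, which our proof does not need. To compare, put $\Delta=\mu_1\mu_2/\beta$. The definitions give $(1-\beta)\Delta=(f_C+f_F)\hat\mu=f_C\mu_2+qf_F\mu_1$, and hence
\[
(1-\beta)\Delta h=\big(\mu_2-q\mu_1,\ \mu_2-(1+\sigma f_F)\mu_1,\ 0\big)^{\!\top}.
\]
With these values, \eqref{T} expands to
\begin{align*}
E[T_0]&=(f_C+f_F+\mu_2)(1+\sigma\mu_1)/\Delta,\\
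E[T_1]&=(f_C+f_F+\mu_2)/\Delta,\\
E[T_2]&=\big(f_C+f_F+(1+\sigma f_F)\mu_1\big)/\Delta .
\end{align*}
Multiplying each numerator and denominator by $R(1-R)(1-R+\tau f)$ gives the printed expressions.

\section{Effect of Deadline and Mobility}
We now fix $R$, $\lambda$, $\mu_1$ and $\mu_2$, and assume $\lambda<R\mu_2$. Then Wi-Fi alone can carry the load, and the queue is stable for all $\tau$ and $f$.

For a given $f$, we compare deadlines by a coupling. Start from an empty queue under coverage. For all $\tau\ge0$, use the same arrivals, the same coverage periods, and deadlines $\tau X_1,\tau X_2,\dots$ with the same unit exponential variables $X_i$. Also use the same two Poisson streams of rates $\mu_1$ and $\mu_2$. A point of stream $j$ finishes a file if the state is $j$ and a file is present.

Raising $\tau$ shrinks the set of times spent in state 1 and leaves state 2 unchanged. It can therefore only lengthen the queue at each instant. Passing to the stationary limit, $L$ cannot decrease, and neither $p_{0,2}$ nor $p_{0,0}+p_{0,1}$ can increase. By Little's law and \eqref{eta}, both $D$ and $\eta$ are nondecreasing in $\tau$, as observed numerically in \cite{source}.

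\subsection{Equal Rates $\mu_1=\mu_2=\mu$}
At $\tau=0$, the system is an M/M/1 queue independent of the coverage. The coupling then gives, for every $\tau$,
\[
p_{0,2}\le R(1-\lambda/\mu),\qquad p_{0,1}\le(1-R)(1-\lambda/\mu).
\]
By \eqref{eta}, $R\le\eta\le R+\mu\pi_0/\lambda$. As $\tau\to0$, we have $\pi_0\to0$ and $\hat\mu\to\mu$. Hence $\eta\to R$, and \eqref{D} gives $D\to1/(\mu-\lambda)$.

As $\tau\to\infty$, we have $\pi\to(1-R,0,R)$ and $\hat\mu\to R\mu_2$. By \eqref{eta}, $0\le1-\eta\le\mu_1\pi_1/\lambda\to0$. Thus $\eta\to1$, and \eqref{D} tends to
\begin{equation}\label{Dstar}
D^*=\frac1{R\mu_2-\lambda}\bigg[1+\frac{R(1-R)^2\mu_2}{f}\bigg].
\end{equation}
With $\mu_2=\mu$, this is (18) of \cite{source}.

Over the full range of deadlines, the efficiency therefore rises by $1-R$ at every mobility. The delay rises by $D^*-1/(\mu-\lambda)$, which is strictly decreasing in $f$. This is the conclusion on mobility derived in \cite{source}.

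\subsection{Arbitrary Rates $\mu_1$ and $\mu_2$}
The proof of \eqref{Dstar} did not use $\mu_1=\mu_2$, so that limit holds for all rates. The count also bounds the delay at intermediate deadlines. For the whole stay of a file, the last coordinate of \eqref{balance} reads
\[
\eta-R=f_C(D-y_2)-f_Fy_2=f_C\,(D-y_2/R).
\]
By \eqref{count}, $\mu_2y_2$ is the mean number of files that end on Wi-Fi during this stay. The file itself contributes $\eta$, and the files ahead of it contribute between $0$ and $L=\lambda D$. Therefore
\begin{equation}\label{bounds}
\frac{B}{R\mu_2}\le D\le\frac{B}{R\mu_2-\lambda},
\end{equation}
where
\[
B=\eta+\frac{R(1-R)(\eta-R)\mu_2}{f}.
\]
At any given efficiency $\eta>R$, both bounds decrease with $f$. Their ratio tends to one in light traffic, and the upper bound equals $D^*$ at $\eta=1$. The exact ordering of the delay curves at intermediate efficiencies is shown in \cite{source} only by numerical examples, and we do not claim it in general.

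\section{Conclusion}
We have derived the delay and efficiency formulas of \cite{source}, for every stable load, by counting state transitions during the stay of one file. The mean time to finish a group of files is their mean number divided by $\hat\mu$, plus a correction that depends only on the first and last service states. With Little's law, this gives the waiting time and the delay. When Wi-Fi alone can carry the load, it follows that higher mobility lowers the delay in the limit of long deadlines.

\end{document}
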